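\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ufun}{\mathscr{F}}
\newcommand{\uspace}{\mathscr{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\Predict}{\mathrm{Predict}}
\newcommand{\Correct}{\mathrm{Correct}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\Test}{\mathrm{Test}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand\theassumption{A\arabic{assumption}}

\title{\textbf{How to Escape Saddle Points Along Curved Valleys}}
\author{Claude}
\date{Autonomous unpublished manuscript}

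\begin{document}
\maketitle

\begin{abstract}
This paper shows that a gradient method can find a second-order stationary point at the optimal rate, up to one logarithm, under a hypothesis much weaker than a $\rho$-Lipschitz Hessian. We allow the third derivative in a unit direction $u$ to be as large as $\rho+K\norm{\nabla^2f(x)u}+K^2\norm{\nabla f(x)}$. For an $\ell$-smooth function with initial gap $\Delta$, and any $K\le\sqrt{\rho/\epsilon}$, our algorithm finds a point with $\norm{\nabla f}\le\epsilon$ and $\nabla^2f\succeq-\sqrt{\rho\epsilon}\,I$ using $\tilde O(\ell^{1/2}\rho^{1/4}\Delta\,\epsilon^{-7/4})$ gradients. The bound does not depend on $K$, and the dimension enters through a single logarithm.

The case $K=0$ is the setting of Jin, Ge, Netrapalli, Kakade and Jordan and of the accelerated methods that followed. For $K>0$ the class contains functions with narrow curved valleys, and our bound improves on those of the accelerated methods by a factor as large as $\ell^2/(\rho\epsilon)$. The main tool is a multilevel predictor--corrector scheme that computes local proximal points at the accelerated rate, even though the proximal subproblem need not be convex on any ball of the relevant size.
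\end{abstract}

\section{Introduction}

To minimize a function $f:\R^d\to\R$, gradient descent repeats the update
\[
x_{t+1}=x_t-\eta\nabla f(x_t).
\]
If $\nabla f$ is $\ell$-Lipschitz and $\Delta=f(x_0)-\inf f$, then $O(\ell\Delta/\epsilon^2)$ steps produce a gradient of norm at most $\epsilon$. The point found may be a saddle. \citet{jin17} proved that if $\nabla^2f$ is also $\rho$-Lipschitz, then occasional random perturbations lead to a point with
\begin{equation}\label{eq:sosp}
\norm{\nabla f(x)}\le\epsilon\qquad\text{and}\qquad\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon},
\end{equation}
at the price of four logarithmic factors. Later work reduced the cost to $\tilde O(\ell^{1/2}\rho^{1/4}\Delta/\epsilon^{7/4})$, and the exponent $7/4$ is now known to be optimal (see Section~\ref{sec:related}).

There is still much to gain in the hypothesis. Consider a Rosenbrock-type valley,
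\begin{equation}\label{eq:valley}
f(x_1,x_2)=\tfrac{\beta}{2}(x_2-bx_1^2)^2+\varphi(x_1),\qquad |\varphi'''|\le\rho .
\end{equation}
The stationary points of $f$, and whether they are saddles, are determined by $\varphi$. The stiffness $\beta$ plays the role of $\ell$ and only sets the width of the valley. Yet $\partial_1^2\partial_2f=-2b\beta$, so the Lipschitz constant $\rho'$ of the Hessian is at least $2b\beta$. To obtain \eqref{eq:sosp} from the results above, one must apply them with accuracy $\rho\epsilon/\rho'$, which multiplies their bounds by $(\rho'/\rho)^2$. Stiffness is therefore charged twice, once through $\ell$ and much more heavily through $\rho'$. The same happens whenever a constraint is penalized or a stiff loss is composed with a nonlinear map. We are led to ask: \textbf{Can a gradient method escape saddle points in a narrow curved valley as fast as in a straight one?}

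We study this question under the condition
\begin{equation}\label{eq:cond}
|\nabla^3f(x)[u,u,u]|\le\rho+K\norm{\nabla^2f(x)u}+K^2\norm{\nabla f(x)}\qquad\text{for all unit vectors }u .
\end{equation}
It asks for a small third derivative only in nearly flat directions at nearly stationary points. For the function \eqref{eq:valley},
\[
\nabla^3f(x)[u,u,u]=-6bu_1^2\,(\nabla^2f(x)u)_2+\varphi'''(x_1)u_1^3,
\]
so \eqref{eq:cond} holds with $K=6b$ for every $\beta$. We prove that \eqref{eq:sosp} can be reached with $\tilde O(\ell^{1/2}\rho^{1/4}\Delta/\epsilon^{7/4})$ gradients whenever $K\le\sqrt{\rho/\epsilon}$. The answer to the question is thus yes.

\subsection{Our Contributions}

\begin{itemize}
\item We strengthen the main theorem of \citet{jin17} and its accelerated successors by replacing the $\rho$-Lipschitz Hessian with \eqref{eq: cond}. The conclusion \eqref{eq:sosp} is unchanged, and the rate is the best one known for $K=0$. The Lipschitz constant of the Hessian can be of order $K\ell$, so the gain over the accelerated bounds reaches $\ell^2/(\rho\epsilon)$.
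\item For the quadratic penalty function of an equality-constrained problem, we find approximate second-order KKT points with $\tilde O(\epsilon^{-9/4})$ gradients. On the same function, the theorem of Jin et al.\ gives $\tilde O(\epsilon^{-5})$ and the accelerated bounds give $\tilde O(\epsilon^{-17/4})$.
\item We show that under \eqref{eq:cond} the graph of $\nabla f$ has smooth charts of one fixed size at every level of regularization. A recursion across these levels follows a curved valley for the cost of a constant number of approximate linear solves (see Section~\ref{sec:sketch}).
\end{itemize}

\subsection{Related Work}\label{sec:related}

Table~\ref{tab:main} compares guarantees that depend at most polylogarithmically on $d$. The earlier results fall into three groups.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.7in}ccc}
\toprule
\textbf{Algorithm}&$K=0$&$K=\epsilon^{-1/2}$&\textbf{Oracle}\\
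\midrule
\citet{jin17}&$\epsilon^{-2}$&$\epsilon^{-3}$&Gradient\\
\citet{jin18,neon2,zhangli}&$\epsilon^{-7/4}$&$\epsilon^{-11/4}$&Gradient\\
\textbf{This paper}&$\epsilon^{-7/4}$&$\epsilon^{-7/4}$&Gradient\\
\midrule
\citet{agarwal,carmon}&$\epsilon^{-7/4}$&$\epsilon^{-11/4}$&Hessian-vector product\\
\midrule
\citet{np}&$\epsilon^{-3/2}$&$\epsilon^{-5/2}$&Hessian\\
\bottomrule
\end{tabular}
\caption{Guarantees for reaching \eqref{eq:sosp} under \eqref{eq:cond}, with $\ell,\rho,\Delta$ constant and logarithms omitted. Earlier bounds are evaluated at the Lipschitz constant $\rho+K\ell$, ignoring the gradient term in their favor.}
\label{tab:main}
\end{table}

\medskip\noindent\textbf{Lipschitz Hessians:}
\citet{agarwal} and \citet{carmon} obtained the rate $\tilde O(\epsilon^{-7/4})$ with Hessian-vector products. \citet{jin18}, \citet{neon} and \citet{neon2} showed that gradients suffice, and \citet{zhangli} gave a simple gradient method with one factor of $\log d$. Lower bounds of order $\epsilon^{-7/4}$ hold in high dimension even for first-order stationarity, for deterministic methods \citep{zhou} and for randomized ones \citep{zhang26}.

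\medskip\noindent\textbf{Weaker smoothness:}
\citet{xie} and \citet{cao} let the Lipschitz constant of the Hessian grow with the gradient norm or the function value. Such conditions do not remove the constant $2b\beta$ from \eqref{eq:valley}, because it is present at the stationary points themselves. Self-concordance and its variants \citep{nn,bach,goldfarb} bound the third derivative through the quadratic form of a possibly convexified Hessian. In a curved valley the third derivative is linear in the stiff component of $u$, while that form is quadratic in it. This is why \eqref{eq:cond} uses $\norm{\nabla^2f(x)u}$. \citet{lei} and \citet{guan} drop Hessian continuity altogether. They obtain a relaxed conclusion about convex combinations of nearby Hessians, with dimension-dependent bounds.

\medskip\noindent\textbf{Proximal methods:}
The work closest in approach is that of \citet{davis}, who escape saddle points of the Moreau envelope. They assume weak convexity, which makes the proximal subproblems convex, together with a Lipschitz condition on the Hessian of the envelope. Our subproblems are not convex, and solving them is the main difficulty.

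\medskip
Several of our ingredients are borrowed. Alternating proximal steps with negative-curvature steps follows \citet{carmon}, and the curvature test is the Chebyshev iteration of \citet{neon2}. The charts are local versions of the parametrization of \citet{minty}, in the spirit of \citet{pr}. Prediction and correction come from numerical continuation \citep{ag} and second-order correction steps \citep{fletcher}. The pattern of two recursive calls per level is the W-cycle of multigrid \citep{hackbusch}.

\section{Preliminaries}

We first fix notation and then recall the theorem to be improved.

\subsection{Notation}

The symbol $\norm{\cdot}$ denotes the Euclidean norm of a vector and the operator norm of a matrix or multilinear map. The closed ball with center $x$ and radius $r$ is $\ball_x(r)$. Throughout, $f$ is continuously differentiable, $f^\star=\inf f$ is finite, $\Delta=f(x_0)-f^\star$ and $H(x)=\nabla^2f(x)$. Unless stated otherwise, $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms. We count evaluations of $\nabla f$ and work in exact real arithmetic.

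We use a theorem of \citet{banach}: a symmetric trilinear form $T$ on $\R^d$ satisfies $\norm{T}=\max_{\norm u=1}|T[u,u,u]|$.

\subsection{Perturbed Gradient Descent}

\begin{definition}
Given $\rho>0$, a point satisfying \eqref{eq:sosp} is an \textbf{$\epsilon$-second-order stationary point}.
\end{definition}

\begin{assumption}\label{as:old}
The gradient of $f$ is $\ell$-Lipschitz and its Hessian is $\rho$-Lipschitz.
\end{assumption}

\begin{theorem}[\citealp{jin17}]\label{thm:old}
Under \ref{as:old}, for $\epsilon\le\ell^2/\rho$ and $\Delta_f\ge\Delta$, perturbed gradient descent returns an $\epsilon$-second-order stationary point with probability $1-\delta$ after
$O\big(\frac{\ell\Delta}{\epsilon^2}\log^4\frac{d\ell\Delta_f}{\epsilon^2\delta}\big)$ iterations.
\end{theorem}

\section{Main Result}

Our algorithm works in the natural units of the problem. Put
\[
\uspace=\sqrt{\epsilon/\rho},\qquad \ufun=\sqrt{\epsilon^3/\rho},\qquad \kappa=\ell/\sqrt{\rho\epsilon}.
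\]
Replacing $f(x)$ by $f(\uspace x)/\ufun$ turns $(\ell,\rho,\epsilon)$ into $(\kappa,1,1)$. For the rescaled function and a \textbf{level} $\mu\ge1$, define
\[
Z_\mu(x)=x+\nabla f(x)/\mu,\qquad R_\mu(x)=(I+H(x)/\mu)^{-1}.
\]
The solutions of $Z_\mu(x)=z$ are the stationary points of the proximal subproblem $f(x)+\frac\mu2\norm{x-z}^2$.

Algorithm~\ref{alg:main} proceeds in sweeps. A sweep starts at a level of order $\kappa$ and halves it repeatedly. At each level it takes a proximal step and tests for negative curvature. The sweep ends as soon as one of these yields progress. If it passes level $1$, the current point is returned.

Proximal points are computed by Algorithm~\ref{alg:prox}. Two standard Chebyshev routines, specified in Lemma~\ref{lem:linalg}, are also used. $\Solve(\mu,x,w)$ approximates $R_\mu(x)w$ to constant accuracy. $\Test(\mu,x,\delta')$ returns either a unit vector close to the negative eigenspace of $H(x)$ or the symbol $\bot$.

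\begin{algorithm}[t]
\caption{Multilevel Proximal Descent: $\mathrm{MPD}(x_0,\ell,\rho,\epsilon,\delta,\Delta_f)$}\label{alg:main}
\begin{algorithmic}
\STATE Replace $f$ by $f(\uspace\,\cdot)/\ufun$ and set $x\leftarrow x_0/\uspace$
\STATE $a\leftarrow10^{-6}$, \ $h\leftarrow10^{-4}$, \ $\mu_0\leftarrow2^{\lceil\log_2(5\kappa)\rceil}$, \ $S\leftarrow1+\lceil10\Delta_f/(a^2\ufun)\rceil$
\FOR{sweep $=1,2,\ldots$}
\IF{$\norm{\nabla f(x)}>a\mu_0$}
\STATE $x\leftarrow x-a\nabla f(x)/\norm{\nabla f(x)}$; \ go to the next sweep
\ENDIF
\FOR{$\mu=\mu_0,\mu_0/2,\ldots,1$}
\STATE $x\leftarrow\Prox(\mu,x,x)$
\IF{$\norm{\nabla f(x)}>a\mu/2$}
\STATE go to the next sweep
\ENDIF
\STATE $v\leftarrow\Test(\mu,x,\delta/(2S\mu))$
\IF{$v\ne\bot$}
\STATE $x\leftarrow\Prox(\mu,Z_\mu(x)+hv,x)$; \ go to the next sweep
\ENDIF
\ENDFOR
\STATE \textbf{return} $\uspace x$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
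\caption{Solving $Z_\mu(x)=z$}\label{alg:prox}
\begin{algorithmic}
\STATE $\Prox(\mu,z,x)$:
\STATE \quad repeat $1+\log_2\mu$ times: \ $x\leftarrow\Correct(\mu,z,\Predict(\mu,z,x))$
\STATE \quad \textbf{return} $x$
\STATE $\Predict(\mu,z,x)$:
\STATE \quad \textbf{return} $x+\Solve(\mu,x,z-Z_\mu(x))$
\STATE $\Correct(\mu,z,y)$:
\STATE \quad \textbf{if} $\mu\ge2\kappa$ \textbf{then return} $z-\nabla f(y)/\mu$
\STATE \quad $x_1\leftarrow\Correct(10\mu,\ y+(z-y)/10,\ y)$
\STATE \quad $y_1\leftarrow\Predict(\mu,z,x_1)$
\STATE \quad \textbf{return} $\Correct(10\mu,\ y_1+(z-y_1)/10,\ y_1)$
\end{algorithmic}
\end{algorithm}

We state the assumption and the theorem in the original units.

\begin{assumption}\label{as:new}
The Hessian of $f$ exists, is locally Lipschitz and has norm at most $\ell$. Condition \eqref{eq:cond} holds at almost every $x$.
\end{assumption}

By the theorems of Rademacher and Banach, \ref{as:new} with $K=0$ is exactly \ref{as:old}.

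\begin{theorem}\label{thm:main}
Let $f$ satisfy \ref{as:new}. Let $\rho,\epsilon>0$ be such that $\epsilon\le\ell^2/\rho$ and $K^2\epsilon\le\rho$, and let $\delta\in(0,1)$ and $\Delta_f\ge\Delta$. With probability at least $1-\delta$, $\mathrm{MPD}(x_0,\ell,\rho,\epsilon,\delta,\Delta_f)$ returns a point with $\norm{\nabla f(x)}<\epsilon$ and $\lambda_{\min}(\nabla^2f(x))>-\sqrt{\rho\epsilon}$, and its number of gradient evaluations is
\[
O\left(\left(\frac{\ell^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}+\frac{\ell^{1/2}}{(\rho\epsilon)^{1/4}}\right)\log\frac{2d\,(1+\Delta_f/\ufun)}{\delta}\right).
\]
It suffices that \ref{as:new} hold at the points whose distance from $\{x:f(x)\le f(x_0)+\ufun\}$ is less than $\uspace$.
\end{theorem}

Neither the algorithm nor the bound involves $K$. For $K=0$ the theorem improves Theorem~\ref{thm:old} and recovers the known accelerated rate; what is new is that this rate persists for all $K\le\sqrt{\rho/\epsilon}$. Since \ref{as:new} contains \ref{as:old}, the lower bounds of Section~\ref{sec:related} show that the rate $\epsilon^{-7/4}$ is optimal up to the logarithm. The numerical constants were chosen for ease of checking and are not meant for practical use.

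The dependence of \eqref{eq:cond} on the direction $u$ is essential. If $\norm{H(x)u}$ were replaced by $\norm{H(x)}$, then any $\ell$-smooth function with a $K\ell$-Lipschitz Hessian would qualify after adding $\ell t^2/2$ in one extra variable $t$. Nothing could then be gained.

To see how small $\rho$ can be, suppose $f$ is $C^3$ and coercive. Let $\rho_0$ be the supremum of $|\nabla^3f(x)[u,u,u]|$ over stationary points $x$ and unit vectors $u\in\ker H(x)$, with $\rho_0=0$ if there are none. Fix $\rho>\rho_0$ and a compact set of points $x$. Among the pairs $(x,u)$ with $|\nabla^3f(x)[u,u,u]|\ge\rho$, the quantity $\norm{H(x)u}+\norm{\nabla f(x)}$ is bounded away from zero. Hence \eqref{eq:cond} holds on that set for some $K$. So Theorem~\ref{thm:main} applies, for all small $\epsilon$, with any $\rho>\rho_0$.

\subsection{Separate Tolerances and Strict Saddles}

Assumption \ref{as:new} remains true when $\rho$ is increased. This removes the restriction on $K$ and lets us choose the two tolerances independently.

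\begin{corollary}\label{cor:two}
Let $f$ satisfy \ref{as:new} with $\rho,K\ge0$ not both zero. Let $\epsilon>0$ and $0<\gamma\le\ell$, and put $\bar\gamma=\min\{\gamma,\max\{\sqrt{\rho\epsilon},K\epsilon\}\}$. With probability at least $1-\delta$, a point with $\norm{\nabla f}<\epsilon$ and $\lambda_{\min}(\nabla^2f)>-\gamma$ is found using
\[
\tilde O\left(\sqrt{\ell/\bar\gamma}\,\Big(1+\frac{\rho^2\Delta}{\bar\gamma^3}+\frac{K^2\Delta}{\bar\gamma}\Big)\right)
\]
gradient evaluations.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\bar\rho=\max\{\rho,K\bar\gamma\}$ and $\bar\epsilon=\bar\gamma^2/\bar\rho$. These satisfy $\bar\epsilon\le\epsilon$, $K^2\bar\epsilon\le\bar\rho$ and $\sqrt{\bar\rho\bar\epsilon}=\bar\gamma\le\gamma\le\ell$.
\end{proof}

For $\rho=0$ and $\gamma=K\epsilon$, the leading term is $\tilde O(\sqrt{\ell K}\,\Delta\,\epsilon^{-3/2})$.

The corollary also covers the $(\theta,\gamma,\zeta)$-strict saddle functions considered by \citet{jin17}. For these, every point with $\norm{\nabla f}<\theta$ and $\lambda_{\min}(\nabla^2f)>-\gamma$ lies within $\zeta$ of a local minimum. Taking $\epsilon=\theta$ finds such a point.

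\section{Example --- Compositions and Quadratic Penalties}

Condition \eqref{eq:cond} arises whenever a stiff function is composed with a nondegenerate map. The next lemma places no bound on the gradient or the Hessian of the outer function.

\begin{lemma}\label{lem:comp}
Let $f=f_0+g\circ c$, where $f_0:\R^d\to\R$, $c:\R^d\to\R^m$ and $g:\R^m\to\R$ are $C^3$. Let $J$ be the Jacobian of $c$ at $x$, and let $L\ge1$. Suppose that the derivatives of $f_0$ and $c$ of orders $1,2,3$ at $x$ have norm at most $L$, that $\norm{\nabla^3g(c(x))}\le L$, and that $\norm{J^\top w}\ge\norm w/L$ for all $w$. Then \eqref{eq:cond} holds at $x$ with $\rho=9L^5$ and $K=3L^2$.
\end{lemma}

Now consider minimizing $f_0$ subject to $c(x)=0$ by means of the penalty function
\begin{equation}\label{eq:pen}
f(x)=f_0(x)+\frac{1}{2\epsilon}\norm{c(x)}^2 .
\end{equation}

\begin{theorem}\label{thm:pen}
Suppose that $f_0$ is bounded below, $c$ is $L$-Lipschitz and $c(x_0)=0$. Suppose that $f_0$ and $c$ satisfy the hypotheses of Lemma~\ref{lem:comp} wherever $\norm{c(x)}<1$. For all sufficiently small $\epsilon$, run $\mathrm{MPD}$ on \eqref{eq:pen} with $\ell=3L^2/\epsilon$, $\rho=9L^5$ and $\Delta_f=f_0(x_0)-\inf f_0$. With probability at least $1-\delta$, it uses $O(\epsilon^{-9/4}\log\frac{d}{\epsilon\delta})$ gradients, and its output $x$ and the multiplier $w=c(x)/\epsilon$ satisfy
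\[
\norm{c(x)}\le2L^2\epsilon,\qquad\norm{\nabla f_0(x)+J^\top w}\le\epsilon,\qquad
u^\top\Big(\nabla^2f_0(x)+\sum_iw_i\nabla^2c_i(x)\Big)u\ge-\sqrt{\rho\epsilon}
\]
for all unit $u\in\ker J$. The hidden constant and the threshold on $\epsilon$ depend only on $L$ and $\Delta_f$.
\end{theorem}

For curved constraints, the Hessian of \eqref{eq:pen} has Lipschitz constant of order $1/\epsilon$. Theorem~\ref{thm:old} then gives $\tilde O(\epsilon^{-5})$ and the accelerated bounds give $\tilde O(\epsilon^{-17/4})$. The latter is also the high-dimensional operation count of the augmented Lagrangian method of \citet{he}. Methods with direct access to the constraint manifold can be faster \citep{cb}. Theorem~\ref{thm:pen} uses only the gradient of $f$ and never sees its decomposition.

\section{Proof Sketch for Theorem~\ref{thm:main}}\label{sec:sketch}

We first explain why accurate proximal points are enough, and then how to compute them. This section uses the rescaled units. Complete proofs are in Appendix~\ref{app:main}.

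\subsection{Exploiting Gradient and Curvature in a Chart}

A straight step along a negative eigenvector gains too little. Take \eqref{eq:valley} with $\beta=\kappa$, $b=1$ and $\varphi(t)=-t^2/2$. The best step from the origin along that eigenvector lowers $f$ by $1/(8\kappa)$. Following the valley for a constant distance lowers it by a constant.

We therefore move in the coordinates $z=Z_\mu(x)$. Suppose that $\nabla f(x)$ and the negative part of $H(x)$ are small compared with $\mu$. A local inverse $P$ of $Z_\mu$ has Jacobian $R=R_\mu$, and its second derivative is $-\nabla^3f[R\,\cdot,R\,\cdot,R\,\cdot]/\mu$. Both $R$ and $HR/\mu=I-R$ are bounded, so \eqref{eq:cond} bounds this derivative by an absolute constant. Thus $P$ extends to a ball of constant radius. Straight segments in this ball correspond to curves that follow the valley. Taylor expansion in $z$ then gives the following.

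\begin{lemma}[informal]
At level $\mu$, a proximal step either brings the gradient below the threshold of the next level or lowers $f$ by $\Omega(\mu)$. If the Hessian then has an eigenvalue of order $-\mu$, a step of constant length in the coordinate $z$ lowers $f$ by $\Omega(\mu)$.
\end{lemma}

Hence every sweep but the last lowers $f$ by a constant.

\subsection{Main Lemma: Following the Valley Quickly}

It remains to evaluate $P(z)$. The image of $P$ may be a curved tube of width about $\mu/\kappa$, and outside it the subproblem may be far from convex. A Newton step of length $t$ predicts $P(z)$ with error $O(t^2)$. But the prediction can leave the tube unless $t\lesssim\sqrt{\mu/\kappa}$. Steps that short, each requiring a linear solve, would cost $\kappa/\mu$ gradients in total and lose the acceleration.

Instead we let the prediction leave the tube and bring it back using level $10\mu$. That level has charts of the same size and cheaper linear systems. Two facts make this work:
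\begin{enumerate}
\item Passing a guess from level $\mu$ to level $10\mu$ does not increase its error at all. It can therefore be passed through any number of levels.
\item Passing the answer back loses only a constant factor, which one Newton step recovers.
\end{enumerate}

\begin{lemma}[informal]
Given a guess within a small constant distance $r$ of $P(z)$, the routine $\Correct$ returns a point $P(z')$ with $\norm{z'-z}\le r$, using $O(\sqrt{1+\kappa/\mu})$ gradients.
\end{lemma}

Indeed, the cost obeys $W(\mu)\le2W(10\mu)+O(\sqrt{\kappa/\mu})$, and $2<\sqrt{10}$.

\section{Conclusion}

The optimal rate for escaping saddle points requires a bound of order $\rho$ on the third derivative only in nearly flat directions at nearly stationary points. Elsewhere the third derivative may grow linearly in $\norm{\nabla^2f(x)u}$ and $\norm{\nabla f(x)}$.

Two questions remain. Our recursion relies on charts whose size does not shrink with the level, and we do not know whether superlinear growth in $\norm{\nabla^2f(x)u}$ can be allowed at the same cost. We also do not know whether a single-loop momentum method attains this rate under \eqref{eq:cond}.

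\appendix

\section{Detailed Proof of the Main Theorem}\label{app:main}

We first deduce the theorem from two lemmas and then prove those lemmas. Assumption \ref{as:new} is taken to hold globally until Section~\ref{app:local}, which checks the last sentence of the theorem.

The rescaling divides the first, second and third derivatives of $f$ by $\epsilon$, $\sqrt{\rho\epsilon}$ and $\rho$, respectively. It thus replaces $K$ by $K\uspace\le1$. In this appendix $f$ denotes the rescaled function. Its initial gap is $\Delta/\ufun$, it satisfies $\norm{H(x)}\le\kappa$ with $\kappa\ge1$, and for almost every $x$ and all $u$,
\begin{equation}\label{eq:norm}
|\nabla^3f(x)[u,u,u]|\le(1+\norm{\nabla f(x)})\norm u^3+\norm u^2\norm{H(x)u}.
\end{equation}

\subsection{General Framework}

The first lemma specifies the two linear-algebra routines.

\begin{lemma}\label{lem:linalg}
For $\mu\ge1$, the following routines can be implemented from gradients.
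\begin{enumerate}
\item[(a)] $\Solve(\mu,x,w)$ uses $O(\sqrt{1+\kappa/\mu})$ gradients. If $H(x)\succeq-\frac\mu2I$, its output is within $10^{-3}\norm w$ of $R_\mu(x)w$.
\item[(b)] $\Test(\mu,x,\delta')$ uses $O(\sqrt{1+\kappa/\mu}\,\log(2d/\delta'))$ gradients. It returns $\bot$ or a unit vector $v$. The projection of $v$ onto the eigenspaces of $H(x)$ with eigenvalues at least $-\mu/20$ always has norm at most $1/10$. If $\lambda_{\min}(H(x))<-\mu/10$, then $\bot$ is returned with probability at most $\delta'$.
\end{enumerate}
\end{lemma}

The second lemma describes one level of a sweep. Recall that $a=10^{-6}$ and $h=10^{-4}$.

\begin{lemma}\label{lem:level}
Let $\mu\ge1$ be a power of two, and suppose
\begin{equation}\label{eq:inv}
\norm{\nabla f(x)}\le a\mu,\qquad H(x)\succeq-\tfrac\mu5I .
\end{equation}
\begin{enumerate}
\item[(a)] The point $x'=\Prox(\mu,x,x)$ satisfies
$f(x')\le f(x)-\frac{\norm{\nabla f(x')}^2}{2\mu}+\frac{a^2}{1000\mu}$.
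\item[(b)] Suppose that $\norm{\nabla f(x')}\le a\mu/2$ and that $\Test(\mu,x',\delta')$ returns a vector $v$. Then the point $x''=\Prox(\mu,Z_\mu(x')+hv,x')$ satisfies $f(x'')\le f(x')-\mu h^2/100$.
\end{enumerate}
Each of these calls to $\Prox$ uses $O(\sqrt{1+\kappa/\mu}\,\log(2\mu))$ gradients.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a test at level $\mu$ \emph{wrong} if it returns $\bot$ although $\lambda_{\min}(H(x))<-\mu/10$. Every test uses fresh randomness. The probability of a wrong test during the first $S$ sweeps is therefore at most $S\sum_\mu\delta/(2S\mu)\le\delta$, where $\mu$ runs over the powers of two. Assume that there is none, and consider one of these sweeps.

Suppose first that $\norm{\nabla f(x)}>a\mu_0$. Then the normalized gradient step lowers $f$ by at least $a^2\mu_0-\kappa a^2/2\ge a^2$.

Otherwise \eqref{eq:inv} holds at level $\mu_0$, because $\mu_0\ge5\kappa$. If the sweep passes level $\mu$, the new point satisfies $\norm{\nabla f}\le a\mu/2$ and $H\succeq-\frac\mu{10}I$. This is \eqref{eq:inv} at level $\mu/2$, so Lemma~\ref{lem:level} applies at every level reached. The error terms in part (a) sum to at most $a^2/500$. If the sweep ends because the gradient exceeds $a\mu/2$, part (a) gives a gain of at least $a^2/8$. If it ends with a curvature step, part (b) gives a gain of at least $h^2/100\ge a^2/8$.

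Thus every sweep that does not return lowers $f$ by at least $a^2/8-a^2/500\ge a^2/10$. The algorithm therefore returns within $1+10\Delta/(a^2\ufun)\le S$ sweeps. Its last sweep passes level $1$, so the output has $\norm{\nabla f}\le a/2<1$ and $\lambda_{\min}(H)\ge-1/10>-1$. In the original units these are the required inequalities.

Finally, let $\chi=\log(2d(1+\Delta_f/\ufun)/\delta)$. Since $\mu_0<10\kappa$, the cost of one sweep is
\[
\sum_{j=0}^{\log_2\mu_0}O\big(\sqrt{\kappa/2^j}\,(\chi+j)\big)=O(\sqrt\kappa\,\chi).
\]
The total is $O((1+\Delta/\ufun)\sqrt\kappa\,\chi)$, which is the stated bound.
\end{proof}

\subsection{Progress at One Level}

The equation $Z_\mu(x)=z$ may have several solutions, so we must keep track of the branch we are on. Let $\cN_\mu(x,t)$ be the set of endpoints of continuous curves that start at $x$ and along which $\norm{Z_\mu(\cdot)-Z_\mu(x)}\le t$. Concatenating curves shows that
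\begin{equation}\label{eq:tri}
x'\in\cN_\mu(x,t)\quad\Longrightarrow\quad\cN_\mu(x',t')\subseteq\cN_\mu(x,t+t').
\end{equation}
Call $x$ \textbf{$\mu$-regular} if $\norm{\nabla f(x)}\le\mu/2$ and $H(x)\succeq-\frac\mu4I$.

\begin{lemma}[Charts]\label{lem:chart}
Let $\mu\ge1$, let $x$ be $\mu$-regular, and put $z_0=Z_\mu(x)$. There is a $C^1$ map $P:\ball_{z_0}(1/40)\to\ball_x(1/20)$, called the level-$\mu$ chart at $x$, with the following properties.
\begin{enumerate}
\item[(a)] $P(z_0)=x$ and $Z_\mu(P(z))=z$.
\item[(b)] The Jacobian $DP(z)=R_\mu(P(z))$ is symmetric, satisfies $0\prec DP(z)\preceq2I$, and is $20$-Lipschitz in $z$.
\item[(c)] $\cN_\mu(x,t)=P(\ball_{z_0}(t))$ for all $t\le1/40$.
\item[(d)] If $\norm{\nabla f(x)}\le\mu/4$ and $H(x)\succeq-\frac\mu5I$, then every point of $P(\ball_{z_0}(1/250))$ is $\mu$-regular.
\end{enumerate}
\end{lemma}

\begin{lemma}[Proximal points]\label{lem:prox}
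Let $\mu\ge1$ be a power of two, let $x^*$ be $\mu$-regular, and let $x\in\cN_\mu(x^*,t)$ with $t\le10^{-4}$. Then $\Prox(\mu,Z_\mu(x^*),x)$ returns a point of $\cN_\mu(x^*,t/(500\mu))$, using $O(\sqrt{1+\kappa/\mu}\,\log(2\mu))$ gradients.
\end{lemma}

These two lemmas are proved in Sections~\ref{app:chart} and~\ref{app:prox}, respectively.

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Let $P$ be the level-$\mu$ chart at $x$. Put $p=\nabla f(x)/\mu$ and $z_0=x+p$. Define the local Moreau envelope
\[
\psi(z)=f(P(z))/\mu+\tfrac12\norm{z-P(z)}^2 .
\]
Since $\nabla f(P(z))/\mu=z-P(z)$, differentiation gives $\nabla\psi(z)=z-P(z)$ and $\nabla^2\psi=I-DP$. Hence $\norm{\nabla^2\psi}\le1$, and $\nabla^2\psi$ is $20$-Lipschitz.

\emph{Part (a).} We have $\norm{x-z_0}\le a$. So $x^*=P(x)$ is $\mu$-regular by Lemma~\ref{lem:chart}(d), and $Z_\mu(x^*)=x$. The image under $P$ of the segment from $x$ to $z_0$ shows that $x\in\cN_\mu(x^*,a)$. By Lemma~\ref{lem:prox}, \eqref{eq:tri} and Lemma~\ref{lem:chart}(c), the output is $x'=P(z')$, where $z'=x+e$ and $\norm e\le a/(500\mu)$. Therefore
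\[
\frac{f(x')}\mu+\frac{\norm{\nabla f(x')}^2}{2\mu^2}=\psi(z')
\le\psi(z_0)+\langle p,e-p\rangle+\tfrac12\norm{e-p}^2
=\frac{f(x)}\mu+\tfrac12\norm e^2 .
\]
Multiplying by $\mu$ proves (a).

\emph{Part (b).} The point $z'+hv$ is within $2a+h<1/250$ of $z_0$. So $P(z'+hv)$ is $\mu$-regular, and $x'\in\cN_\mu(P(z'+hv),h)$. As before, $x''=P(z'+s)$, where $s=hv+e'$ and $\norm{e'}\le h/500$.

The matrix $R_\mu(x')$ is positive definite. On the eigenspaces of $H(x')$ with eigenvalues below $-\mu/20$, its eigenvalues exceed $20/19$. By Lemma~\ref{lem:linalg}(b), $v^\top R_\mu(x')v\ge0.99\cdot\frac{20}{19}\ge1.04$. Consequently
\[
s^\top\nabla^2\psi(z')s\le-0.04h^2+2h\norm{e'}+\norm{e'}^2\le-0.035h^2 .
\]
We also have $\norm{\nabla\psi(z')}\le a/2$ and $\psi(z')\le f(x')/\mu+a^2/8$. Taylor's formula, with $a=h/100$ and $h=10^{-4}$, gives
\begin{align*}
\frac{f(x'')}{\mu}\le\psi(z'+s)
&\le\frac{f(x')}\mu+\frac{a^2}8+\frac a2(1.002h)-0.0175h^2+\frac{20}6(1.002h)^3\\
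&\le\frac{f(x')}\mu-\frac{h^2}{100}.
\end{align*}
The cost bounds are those of Lemma~\ref{lem:prox}.
\end{proof}

\subsection{Main Lemma: Following the Valley Quickly}\label{app:prox}

We begin with the accuracy of the predictor. Let $x^*$ be $\mu$-regular with chart $P$, let $z=Z_\mu(x^*)$, and let $x\in\cN_\mu(x^*,t)$ with $t\le1/40$. By Lemma~\ref{lem:chart}, $x=P(z_1)$ with $z_1=Z_\mu(x)$ and $\norm{z-z_1}\le t$, and $H(x)\succeq-\frac\mu2I$. Expanding $P$ at $z_1$ gives $\norm{x^*-x-R_\mu(x)(z-z_1)}\le10t^2$. With Lemma~\ref{lem:linalg}(a), this yields
\begin{equation}\label{eq:pred}
\norm{\Predict(\mu,z,x)-x^*}\le10t^2+10^{-3}t .
\end{equation}
This is only a Euclidean bound, and the predicted point need not lie in the chart. The main lemma converts Euclidean accuracy into accuracy inside the chart.

\begin{lemma}[Correction]\label{lem:correct}
Let $\mu\ge1$, let $x^*$ be $\mu$-regular, and let $\norm{y-x^*}\le r\le10^{-6}$. Then $\Correct(\mu,Z_\mu(x^*),y)$ returns a point of $\cN_\mu(x^*,r)$, using $O(\sqrt{1+\kappa/\mu})$ gradients.
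\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
For $t\le10^{-4}$, the right side of \eqref{eq:pred} is at most $t/500\le10^{-6}$. By Lemma~\ref{lem:correct}, each repetition maps $\cN_\mu(x^*,t)$ into $\cN_\mu(x^*,t/500)$ and uses $O(\sqrt{1+\kappa/\mu})$ gradients. There are $1+\log_2\mu$ repetitions, and $500^{1+\log_2\mu}\ge500\mu$.
\end{proof}

To prove Lemma~\ref{lem:correct} we compare consecutive levels.

\begin{lemma}[Changing level]\label{lem:change}
Let $\mu\ge1$, let $x^*$ be $\mu$-regular, and let $z=Z_\mu(x^*)$. Suppose $\norm{y-x^*}\le r\le10^{-6}$. Then there is a $10\mu$-regular point $x^{**}$ such that
\[
Z_{10\mu}(x^{**})=y+\frac{z-y}{10},\qquad\norm{y-x^{**}}\le r,\qquad
\cN_{10\mu}(x^{**},r)\subseteq\cN_\mu(x^*,20r).
\]
\end{lemma}

\begin{proof}
At level $10\mu$, the point $x^*$ is regular and meets the hypothesis of Lemma~\ref{lem:chart}(d). Let $Q$ be its chart at that level. Put
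\[
w^*=Z_{10\mu}(x^*)=x^*+\frac{z-x^*}{10},\qquad w=y+\frac{z-y}{10}.
\]
Then $w-w^*=0.9(y-x^*)$. So $x^{**}=Q(w)$ is defined, is $10\mu$-regular, and satisfies $Z_{10\mu}(x^{**})=w$.

Let $\bar R$ be the average of $DQ$ over the segment from $w^*$ to $w$. It is symmetric and satisfies $0\prec\bar R\preceq2I$. Since $x^{**}-x^*=0.9\bar R(y-x^*)$, we get
\[
\norm{y-x^{**}}=\norm{(I-0.9\bar R)(y-x^*)}\le r .
\]

By \eqref{eq:tri} and Lemma~\ref{lem:chart}(c), $\cN_{10\mu}(x^{**},r)\subseteq Q(\ball_{w^*}(2r))$. The identity $Z_\mu(x)=10Z_{10\mu}(x)-9x$ shows that $Z_\mu\circ Q$ has Jacobian $10I-9DQ$, whose norm is at most $10$. So $Q$ maps each radius of $\ball_{w^*}(2r)$ to a curve that starts at $x^*$ and along which $\norm{Z_\mu(\cdot)-z}\le20r$. This proves the inclusion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correct}]
Write $z=Z_\mu(x^*)$. We use induction on the least integer $k\ge0$ with $10^k\mu\ge2\kappa$.

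If $k=0$, the output is $x=z-\nabla f(y)/\mu$, while $x^*=z-\nabla f(x^*)/\mu$. Hence $\norm{x-x^*}\le r/2$. The map $Z_\mu$ is $\frac32$-Lipschitz, so the segment from $x^*$ to $x$ shows that $x\in\cN_\mu(x^*,r)$.

Let $k\ge1$. By Lemma~\ref{lem:change}, the induction hypothesis applies to the first recursive call, with target $x^{**}$ and the same $r$. Its output therefore satisfies $x_1\in\cN_\mu(x^*,20r)$. By \eqref{eq:pred},
\[
\norm{y_1-x^*}\le4000r^2+0.02r\le r/20 .
\]
Now apply Lemma~\ref{lem:change} and the induction hypothesis again, with $y_1$ and $r/20$ in place of $y$ and $r$. They show that the second recursive call returns a point of $\cN_\mu(x^*,r)$.

For the cost, the case $k=0$ uses one gradient. If $k\ge1$, there are $2^j$ calls at depth $j<k$, and each spends $O(\sqrt{\kappa/(10^j\mu)})$ gradients on its predictor. There are also $2^k\le10^{k/2}\le\sqrt{20\kappa/\mu}$ calls at depth $k$, each using one gradient. Since $\sum_j(2/\sqrt{10})^j$ converges, the total is $O(\sqrt{\kappa/\mu})$.
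\end{proof}

\subsection{Constructing the Charts}\label{app:chart}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
Let $U$ be the open set on which $H\succ-\frac\mu2I$ and $\norm{\nabla f}<\mu$. On $U$ the matrix $R=R_\mu$ satisfies $0\prec R\prec2I$, so $\norm{I-R}\le1$.

\emph{Local inverses.} Near each point of $U$, the map $Z_\mu$ has a $C^1$ inverse whose Jacobian is $R$. This Jacobian is locally Lipschitz in $z$, and local diffeomorphisms preserve null sets. So for almost every $z$, its derivative is the symmetric trilinear form $-\nabla^3f[R\,\cdot,R\,\cdot,R\,\cdot]/\mu$, evaluated at a point where \eqref{eq:norm} holds. For a unit vector $w$, the vector $u=Rw$ satisfies $\norm u\le2$ and $\norm{Hu}=\mu\norm{(I-R)w}\le\mu$. Hence
\[
|\nabla^3f[u,u,u]|\le8(1+\mu)+4\mu\le20\mu .
\]
By Banach's theorem the form has norm at most $20$. The Jacobian of each such local inverse is therefore locally $20$-Lipschitz.

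\emph{Continuation.} For $z\in\ball_{z_0}(1/40)$, consider in $U$ the differential equation
\[
\dot\xi(t)=R(\xi(t))(z-z_0),\qquad\xi(0)=x .
\]
Its right side is locally Lipschitz. Along its solution, $Z_\mu(\xi(t))=z_0+t(z-z_0)$, and the derivative of $\nabla f(\xi(t))/\mu$ is $(I-R)(z-z_0)$. So for $t\le1$, as long as the solution exists,
\begin{equation}\label{eq:drift}
\norm{R(\xi(t))}\le\norm{R(x)}+20\norm{z-z_0},\qquad
\frac{\norm{\nabla f(\xi(t))}}\mu\le\frac{\norm{\nabla f(x)}}\mu+\norm{z-z_0},
\end{equation}
and $\norm{\xi(t)-x}\le1/20$. The two bounds in \eqref{eq:drift} are at most $\frac43+\frac12<2$ and $\frac12+\frac1{40}<1$. The solution thus stays in a compact subset of $U$ and exists on $[0,1]$. Define $P(z)=\xi(1)$.

Solutions depend continuously on $z$, so $P$ is continuous. Hence near each $z$ it coincides with a local inverse of $Z_\mu$. This gives (a), and it gives (b) because the ball is convex.

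\emph{Part (c).} The images of radii show that $P(\ball_{z_0}(t))\subseteq\cN_\mu(x,t)$. Conversely, let $\sigma$ be a curve from $x$ with $Z_\mu(\sigma(s))\in\ball_{z_0}(t)$ for all $s$. The set of $s$ with $\sigma(s)=P(Z_\mu(\sigma(s)))$ is nonempty and closed. It is also open, because $Z_\mu$ is injective near each point of $U$. So it contains every $s$.

\emph{Part (d).} Here the bounds in \eqref{eq:drift} are at most $\frac54+\frac{20}{250}<\frac43$ and $\frac14+\frac1{250}<\frac12$. Finally, $0\prec R\preceq\frac43I$ is equivalent to $H\succeq-\frac\mu4I$.
\end{proof}

\subsection{Linear Algebra from Gradients}

\begin{proof}[Proof of Lemma~\ref{lem:linalg}]
By \eqref{eq:norm} and Banach's theorem, $H$ is $M$-Lipschitz on $\ball_x(1/2)$, where $M=1+2\kappa+\norm{\nabla f(x)}$. For a unit vector $u$ and $0<t\le1/2$, it follows that
\[
\Big\|\frac{\nabla f(x+tu)-\nabla f(x)}t-H(x)u\Big\|\le\frac{Mt}2 .
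\]
Applying a fixed polynomial of degree $n$ in $H(x)$ to a vector $w$ takes $n$ products with $H(x)$. Replace each product by a rescaled difference quotient. The resulting error is at most $Ct\norm w$, where $C$ is computable from $M$, $\kappa$ and the coefficients. So $n+1$ gradients give the result to any prescribed accuracy.

Let $T_n$ be the Chebyshev polynomial of degree $n$. It satisfies $|T_n|\le1$ on $[-1,1]$, is increasing on $[1,\infty)$, and obeys $T_n(1+s)\ge\frac12(1+\sqrt{2s})^n$ for $s\ge0$.

\emph{Part (a).} The spectrum of $A=I+H(x)/\mu$ lies in $[1/2,1+\kappa/\mu]$. Shifting $T_n$ to this interval and normalizing it at $0$ gives a polynomial $q$ of degree $O(\sqrt{1+\kappa/\mu})$ with $|1-\lambda q(\lambda)|\le10^{-4}$ on the interval. Then $\norm{q(A)w-A^{-1}w}\le2\cdot10^{-4}\norm w$. It suffices to compute $q(A)w$ to within $5\cdot10^{-4}\norm w$.

\emph{Part (b).} Put $\tau=\mu/20$, $s=\tau/(\kappa+\tau)$ and $A=I-(H(x)+\tau I)/(\kappa+\tau)$. Eigenvalues of $H(x)$ that are at least $-\tau$ correspond to eigenvalues of $A$ in $[0,1]$. Those below $-2\tau$ correspond to eigenvalues above $1+s$. Choose $n=O(s^{-1/2}\log(2d/\delta'))$ with $T_n(1+s)\ge30\sqrt d/\delta'$.

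Draw $\xi$ uniformly from the unit sphere, and compute a vector $w$ within distance $1$ of $T_n(A)\xi$. Return $\bot$ if $\norm w\le20$, and return $v=w/\norm w$ otherwise. The projection of $w$ onto the eigenspaces with eigenvalues at least $-\tau$ has norm at most $2$. This proves the claim about $v$.

Now let $u$ be a unit eigenvector of $H(x)$ with eigenvalue below $-2\tau$. The standard small-ball bound for a coordinate on the sphere gives $\Pr(|\langle u,\xi\rangle|<\delta'/\sqrt d)\le\delta'$. Outside this event, $\norm w\ge30-1>20$.
\end{proof}

\subsection{Where the Assumption Is Used}\label{app:local}

Let $x$ be the iterate at the start of a sweep or of a level. The proof of Theorem~\ref{thm:main} shows, by induction along the run, that $f(x)$ exceeds the initial value by at most $a^2/500<1$. It therefore suffices to check that the next step, and its analysis, involve only points at distance less than $1$ from $x$. This is clear for the normalized gradient step.

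The targets of the two calls to $\Prox$ lie within $2(2a+h)<10^{-3}$ of $x$. Consider a call to $\Correct$ with guess $y$ and error bound $r$. We claim that all guesses and targets in its recursion lie in $\ball_y(2r)$. Its own target is within $r$ of $y$, and its first recursive call has the same $y$ and $r$. Its second call has error bound $r/20$ and a guess within $r+r/20$ of $y$. The claim follows by induction, because $r+3r/20\le2r$.

Thus all guesses, and the centers of all charts, lie within $2\cdot10^{-3}$ of $x$. Each chart extends at most $1/20$ from its center, and the difference quotients add at most $1/2$. Every point used is therefore at distance less than $1$ from $x$. Undoing the rescaling gives the last sentence of Theorem~\ref{thm:main}.

\section{Geometric Structure of Compositions}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Put $w=\nabla g(c(x))$ and $G=\nabla^2g(c(x))$, and let $u$ be a unit vector. The chain rule gives
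\begin{align*}
\nabla f&=\nabla f_0+J^\top w,\\
Hu&=\nabla^2f_0\,u+J^\top GJu+\textstyle\sum_iw_i\nabla^2c_i\,u,\\
\nabla^3f[u,u,u]&=\nabla^3f_0[u,u,u]+\nabla^3g[Ju,Ju,Ju]+3\langle GJu,\nabla^2c[u,u]\rangle+\langle w,\nabla^3c[u,u,u]\rangle .
\end{align*}
The first line and the lower bound on $J^\top$ imply
\begin{equation}\label{eq:mult}
\norm w\le L\norm{\nabla f}+L^2 .
\end{equation}
In the same way, the second line implies
\[
\norm{GJu}\le L(\norm{Hu}+L+L\norm w)\le L\norm{Hu}+L^3\norm{\nabla f}+2L^4 .
\]
Substituting both bounds into the third line, we obtain
\[
|\nabla^3f[u,u,u]|\le L+L^4+3L\norm{GJu}+L\norm w\le9L^5+3L^2\norm{Hu}+4L^4\norm{\nabla f}.
\]
Since $4L^4\le(3L^2)^2$, this is \eqref{eq:cond}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pen}]
We have $f(x_0)=f_0(x_0)$ and $f\ge f_0$, so $\Delta\le\Delta_f$. Let $\epsilon\le1$, so that $\ufun\le1$. On the set $\{f\le f(x_0)+\ufun\}$ we have $\norm{c}^2\le2\epsilon(\Delta_f+1)$. Within distance $\uspace$ of this set,
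\[
\norm c\le\sqrt{2\epsilon(\Delta_f+1)}+L\uspace<1
\]
once $\epsilon$ is small. In this region $\norm H\le L+L^2/\epsilon+L/\epsilon\le\ell$. Moreover, Lemma~\ref{lem:comp} with $g(y)=\norm y^2/(2\epsilon)$ gives \eqref{eq:cond} there, with $\rho=9L^5$ and $K=3L^2$. The conditions $K^2\epsilon\le\rho$ and $\epsilon\le\ell^2/\rho$ hold for small $\epsilon$.

Theorem~\ref{thm:main} now gives the gradient count and a point satisfying \eqref{eq:sosp}. This point lies in the region above, by Section~\ref{app:local}. Since $\nabla f=\nabla f_0+J^\top w$, the first-order condition follows. By \eqref{eq:mult}, $\norm{c(x)}=\epsilon\norm w\le2L^2\epsilon$. Finally, for $u\in\ker J$ the term $J^\top J/\epsilon$ does not contribute to $u^\top Hu$. What remains is the quadratic form in the statement.
\end{proof}

\end{document}
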